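\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\spo}{sp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\veps}{\varepsilon}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Convergence for\\ Residual Iterative Conditional Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Residual Iterative Conditional Fitting (RICF) fits a recursive linear
  model with correlated errors by repeated least squares regressions.  Its
  convergence theorem, due to Drton, Eichler and Richardson, was derived from
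  general results on partial maximization and a rational inverse of the
  parameterization.  We give a short, self-contained proof based on the
  regression formula that defines the algorithm.  Convergence in everywhere
  identifiable models is obtained exactly as originally stated.  For the
  remaining models, the original argument tacitly assumes that no regression
  is collinear.  We prove that an accumulation point solves the likelihood
  equations if at most one regression is collinear there.  This restriction
  cannot be removed: in a bow-free model with eight variables, RICF can
  approach a cycle of four points, none of which solves the likelihood
  equations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{der} introduced the RICF algorithm for maximum likelihood estimation in
the normal linear model of a bow-free acyclic path diagram (BAP).  The
algorithm visits the variables in turn, and regresses each one on its parents
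and on certain pseudo-variables formed from the current residuals.  The main
theorem about RICF \citep[\S4.1]{der} makes three assertions, for any positive
definite empirical covariance matrix and any starting value:
\begin{itemize}
\item[(A)] The estimates stay in the parameter space, and all their
  accumulation points have the same likelihood.
\item[(B)] The accumulation points are local maxima or saddle points.
\item[(C)] In an everywhere identifiable model whose likelihood equations have
  finitely many solutions, the estimates converge to a solution.
\end{itemize}
Assertions (A) and (B) form part (i) of that theorem, and (C) is part (ii).

\subsection{A Motivating Example}
\label{sec:example}

Consider the BAP with edges $1\to2\to3\to4$, $1\bi3$, $1\bi4$ and $2\bi4$.  In
the notation reviewed below, suppose the current estimates satisfy
\[
\beta_{21}=\beta_{32}=1,\qquad \omega_{11}=2,\qquad
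\omega_{22}=\omega_{33}=1,\qquad \omega_{13}=-1 .
\]
At vertex 4, RICF regresses $Y_4$ on $Y_3=\veps_1+\veps_2+\veps_3$ and on the
pseudo-variables $Z_1=\veps_1+\veps_3$ and $Z_2=\veps_2$.  These covariates
are collinear whatever the data, so a whole line of parameters yields the same
distribution.  Read in reverse, the example says that identifiability excludes
collinearity.  This is the only way in which our proof uses identifiability.

\subsection{Challenges in Proving Convergence}
\label{sec:challenges}

The only earlier proof of the theorem known to us is the original one.  It
draws on three results.
\begin{enumerate}
\item The normal log-likelihood has compact level sets in the cone of positive
  definite matrices.
\item An injective parameterization has a rational inverse without poles, which
  serves to pull these level sets back to the parameter space.  \citet{der}
  obtain this by inspecting the identifiability proof of \citet{brito}.  A
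  stepwise inversion was later given by \citet{dfs}.
\item Iterative partial maximization accumulates at a connected set of
  solutions of the likelihood equations \citep[Appendix]{de}.
\end{enumerate}
The third result requires that every partial maximization have a unique
solution, depending continuously on the current estimate.  As
\S\ref{sec:example} shows, a BAP need not meet this requirement.  \citet{dfw},
who extend the algorithm to cyclic models, characterize the diagrams whose
updates are unique for generic data and starting values.  However, uniqueness
along a run does not imply uniqueness at its accumulation points.

\subsection{New Contribution}
\label{sec:contribution}

Our proof invokes none of the three results.  In particular, it neither inverts
the parameterization nor needs continuity of the updates.  Instead, it uses the
decomposition of the likelihood into a marginal term and a regression term
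twice.  Applied to one step, the decomposition expresses the gain in likelihood
through the change in the fitted values, which forces the steps to become
small.  Applied along a topological order, it bounds the fitted values and hence
the parameters.  Section~\ref{sec:models} fixes notation, and
Section~\ref{sec:ricf} contains the entire proof, including that of the
decomposition.

We prove (A) and (C) as stated.  We prove (B) at every accumulation point where
at most one regression is collinear.  This covers every identified parameter
point, and thus all of (B) in everywhere identifiable models.  It is also a
weaker requirement than the one on which the original argument depends.  We do
not prove (B) without restriction, because in that form it is false; see
Proposition~\ref{prop:counter}.  The counterexample is constructed in
Appendix~\ref{sec:appendix} and plays no role in the proof of the theorem.

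\section{Normal Linear Models and Path Diagrams}
\label{sec:models}

A \emph{path diagram} $G$ on $V=\{1,\dots,p\}$ has directed and bi-directed
edges between distinct vertices.  We write $\pa(i)=\{j\mid j\to i\}$ and
$\spo(i)=\{k\mid k\bi i\}$.  Throughout, $G$ is \emph{acyclic}, meaning that it
has no directed cycle.  It is a BAP if in addition no two vertices are joined by
more than one edge.

The parameter space $\Theta$ consists of the pairs $\theta=(B,\Omega)$ of
$p\times p$ matrices such that $\beta_{ij}=0$ for $j\notin\pa(i)$, $\Omega$ is
positive definite, and $\omega_{ik}=0$ for $k\notin\spo(i)\cup\{i\}$.  It is open
in the Euclidean space of the free entries.  A parameter $\theta$ specifies the
centered normal distribution with covariance matrix
$(I-B)^{-1}\Omega(I-B)^{-t}$.  We call $\theta$ \emph{identified} if no other
parameter specifies the same distribution.  The model $\mathbf N(G)$ formed by
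these distributions is \emph{everywhere identifiable} if every $\theta\in\Theta$
is identified.

Let $Y$ be a $p\times N$ data matrix.  We assume that $S=YY^t/N$ is positive
definite, that is, that the rows $Y_1,\dots,Y_p$ are linearly independent.
Acyclicity gives $\det(I-B)=1$.  Hence the rows of the residual matrix
$\veps=(I-B)Y$ are linearly independent as well, and up to a constant the
log-likelihood is
\[
\ell(\theta)=-\frac N2\log\det\Omega-\frac12\tr(\Omega^{-1}\veps\veps^t).
\]
The \emph{likelihood equations} are $\nabla\ell=0$.  A \emph{saddle point} is a
solution that is neither a local maximum nor a local minimum.

\section{Residual Iterative Conditional Fitting}
\label{sec:ricf}

\subsection{The RICF Algorithm}
\label{sec:algorithm}

Fix a vertex $i$, write $-i$ for $V\setminus\{i\}$, and split $\theta$ into
\[
\theta_{-i}=(B_{-i,V},\Omega_{-i,-i}),\quad
\gamma_i=(B_{i,\pa(i)},\Omega_{i,\spo(i)}),\quad
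\tau_i=\omega_{ii}-\Omega_{i,-i}(\Omega_{-i,-i})^{-1}\Omega_{-i,i}.
\]
By the Schur complement criterion, these are smooth coordinates on $\Theta$ in
which the row vector $\gamma_i$ and the number $\tau_i>0$ vary freely.  The
\emph{pseudo-variables} at $i$ are the rows of
$Z=(\Omega_{-i,-i})^{-1}\veps_{-i}$.  Let $X_i=X_i(\theta)$ be the matrix with
rows $Y_j$, $j\in\pa(i)$, and $Z_k$, $k\in\spo(i)$.  It is a smooth function of
$\theta_{-i}$ alone.  We say that $i$ is \emph{regular} at $\theta$ if these rows
are linearly independent, and \emph{collinear} otherwise.

Under the model, the entries of $\veps_i$ given $\veps_{-i}$ are independent
normal variables with mean vector $\Omega_{i,-i}Z$ and variance $\tau_i$.
Moreover, $\veps_i-\Omega_{i,-i}Z=Y_i-\gamma_iX_i$.  Factoring the density of
$\veps$ therefore gives the decomposition of \citet{der},
\begin{equation}
  \label{eq:decomp}
  \ell(\theta)=\ell_{-i}(\theta_{-i})
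  -\frac N2\log\tau_i-\frac{\|Y_i-\gamma_iX_i\|^2}{2\tau_i},
\end{equation}
where $\ell_{-i}$ comes from the marginal density of $\veps_{-i}$; see also
\citet{dr}.  The vector $Y_i-\gamma_iX_i$ is never zero, because the rows of
$\veps$ are linearly independent.

An \emph{RICF step} $\theta\mapsto\theta'$ at $i$ keeps $\theta_{-i}$, takes a
minimizer $\gamma_i'$ of $\|Y_i-\gamma X_i\|^2$, and puts
$\tau_i'=\|Y_i-\gamma_i'X_i\|^2/N$.  If there are several minimizers, any one may
be used.  Since $\tau_i'>0$, we have $\theta'\in\Theta$.  By \eqref{eq:decomp}
and the Pythagorean theorem,
\begin{equation}
  \label{eq:gain}
  \ell(\theta')-\ell(\theta)
  =\frac N2\Big(\frac{\tau_i'}{\tau_i}-1-\log\frac{\tau_i'}{\tau_i}\Big)
  +\frac{\|(\gamma_i'-\gamma_i)X_i\|^2}{2\tau_i}.
\end{equation}
Both terms are nonnegative for all $(\gamma_i,\tau_i)$, so $\theta'$ maximizes
$\ell$ given $\theta_{-i}$.  In particular, the derivatives of $\ell$ with
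respect to the free entries in row $i$ of $B$ and $\Omega$ vanish at $\theta'$.

The algorithm visits the vertices in a fixed cyclic order.  We write $\theta^s$
for the estimate after $s$ steps.  The estimates after complete cycles form a
subsequence, so our results apply to them too.

\subsection{Consequences of Identifiability}
\label{sec:ident}

\begin{lemma}
  \label{lem:regular}
  If $\theta$ is identified, then every vertex is regular at $\theta$.
\end{lemma}
\begin{proof}
  We have $X_i=CY$ for a matrix $C$ that depends only on $\theta_{-i}$.  If
  $\alpha X_i=0$, then $\alpha C=0$, as the rows of $Y$ are linearly
  independent.  Replacing $\gamma_i$ by $\gamma_i+\alpha$ thus leaves
  \eqref{eq:decomp} unchanged for \emph{every} data matrix.  The distribution is
  then unchanged, and so $\alpha=0$.
\end{proof}

\begin{lemma}
  \label{lem:compact}
  Every level set $K=\{\theta\in\Theta\mid\ell(\theta)\ge c\}$ is closed in the
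  ambient Euclidean space.  If $\mathbf N(G)$ is everywhere identifiable, then
  $K$ is compact.
\end{lemma}
\begin{proof}
  Number the vertices so that parents precede their children, and let $G_i$ be
  the subdiagram induced by $\{1,\dots,i\}$.  In this proof, $\gamma_i$, $\tau_i$
  and $X_i$ are formed in $G_i$.  Applying \eqref{eq:decomp} to the last vertex
  of $G_p,\dots,G_1$ in turn gives
  \[
  \ell(\theta)=\sum_{i=1}^p\Big(-\frac N2\log\tau_i
  -\frac{\|Y_i-\gamma_iX_i\|^2}{2\tau_i}\Big).
  \]
  Since $\gamma_iX_i$ lies in the span of $Y_1,\dots,Y_{i-1}$, each squared norm
  is at least some constant $\delta>0$.  The $i$-th term is therefore at most
  $-\frac N2\log\tau_i-\delta/(2\tau_i)$, which is bounded above and tends to
  $-\infty$ as $\tau_i\to0$ or $\infty$.  On $K$, every term is consequently
  bounded below as well.  It follows that $\tau_i$ stays in a compact subset of
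  $(0,\infty)$, and then that $\gamma_iX_i$ is bounded.  As
  $\det\Omega=\prod_i\tau_i$ is bounded away from zero, $K$ is closed.

  Now let $\mathbf N(G)$ be everywhere identifiable.  Then so is
  $\mathbf N(G_i)$, since its parameters extend to $G$ by adjoining independent
  standard normal variables.  By Lemma~\ref{lem:regular}, $X_iX_i^t$ is always
  invertible.  Suppose, by induction, that the parameters of $G_{i-1}$ stay in a
  compact subset of their parameter space as $\theta$ ranges over $K$.  Then
  $X_i^t(X_iX_i^t)^{-1}$, a continuous function of these parameters, is bounded.
  Hence so is $\gamma_i=(\gamma_iX_i)X_i^t(X_iX_i^t)^{-1}$, and the parameters of
  $G_i$ stay in a compact subset of their parameter space.  The case $i=p$ gives
  the claim.
\end{proof}

Lemma~\ref{lem:regular} is a relative of the rank condition of
\citet[Lemma~2]{dfs}; compare also \citet[\S4.4]{dfw}.  The passage to the
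subdiagrams $G_i$ follows \citet{dfs}, who use it to invert the parameterization
and who point out its kinship with regression on pseudo-variables.

\subsection{Convergence Properties}
\label{sec:convergence}

\begin{theorem}
  \label{thm:main}
  Let $G$ be a BAP, or any acyclic path diagram, and let $S$ be positive
  definite.  Run RICF from an arbitrary $\theta^0\in\Theta$.
  \begin{enumerate}
  \item The estimates $\theta^s$ and their accumulation points lie in $\Theta$,
    and $\ell$ has the same value at all accumulation points.  Every
    accumulation point with at most one collinear vertex, and in particular every
    identified accumulation point, is a local maximum or a saddle point of $\ell$.
  \item If $\mathbf N(G)$ is everywhere identifiable and the likelihood equations
    have finitely many solutions, then $\theta^s$ converges to one of them.
  \end{enumerate}
\end{theorem}
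\begin{proof}
  (i) By \eqref{eq:gain}, $\ell(\theta^s)$ is nondecreasing.  Let $\theta^*$ be
  an accumulation point.  It lies in $\Theta$ by Lemma~\ref{lem:compact}, so
  $\ell(\theta^*)=\lim_s\ell(\theta^s)$, and the gains \eqref{eq:gain} tend to
  zero.  This has the following consequence.
  \begin{itemize}
  \item[$(*)$] Take a subsequence of steps $\theta\mapsto\theta'$ at a vertex $i$
    that is regular at $\theta^*$.  If one of $\theta$ and $\theta'$ tends to
    $\theta^*$, then so does the other.
  \end{itemize}
  Indeed, $\theta_{-i}=\theta'_{-i}\to\theta^*_{-i}$, and so
  $X_i\to X_i(\theta^*)$.  The first term in \eqref{eq:gain} shows that
  $\tau_i'/\tau_i\to1$, so both variances tend to $\tau_i^*$.  The second term
  then shows that $(\gamma_i'-\gamma_i)X_i\to0$, and regularity gives
  $\gamma_i'-\gamma_i\to0$.

  Suppose that all vertices except possibly $m$ are regular at $\theta^*$.  By
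  Lemma~\ref{lem:regular}, this holds if $\theta^*$ is identified.  Cut the run
  into groups of $p$ consecutive estimates, each group beginning with the output
  of a step at $m$.  Along a subsequence of groups, the estimate in some fixed
  position tends to $\theta^*$.  Neighbors within a group are linked by steps at
  vertices other than $m$, so by $(*)$ all $p$ estimates tend to $\theta^*$.  For
  each $i$, one of them is the output of a step at $i$, where the derivatives of
  $\ell$ in row $i$ vanish.  Hence $\nabla\ell(\theta^*)=0$.  Finally, $\ell$ has
  no local minimum, because the only critical point of \eqref{eq:decomp} as a
  function of $\tau_i$ is a strict maximum.

  (ii) By Lemma~\ref{lem:compact}, the run stays in a compact set.  By (i), its
  accumulation points solve the likelihood equations, so there are finitely many.
  Compactness, Lemma~\ref{lem:regular} and $(*)$ give
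  $\theta^{s+1}-\theta^s\to0$.  Surround the accumulation points by disjoint
  closed balls.  Eventually the run lies in their union, and its steps are too
  short to pass from one ball to another.  It therefore has a single accumulation
  point, to which it converges.
\end{proof}

Exempting a block from the uniqueness requirement is a known device in the theory
of block coordinate descent \citep{tseng}.  The last argument in (ii) is
classical; see \citet[Theorem~28.1]{ostrowski} and \citet{de}.

The next result shows that `at most one' cannot be replaced by `at most two' in
Theorem~\ref{thm:main}(i).  Since no ties occur in the run, no rule for choosing
among least squares solutions can restore assertion (B).

\begin{proposition}
  \label{prop:counter}
  There are a BAP on eight vertices, a positive definite $S$, a cyclic order of
  the vertices and a starting value with the following properties.  Every
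  regression performed by RICF has a unique solution, and the estimates are
  bounded and have four accumulation points.  At each of these points, exactly two
  vertices are collinear and $\nabla\ell\neq0$.
\end{proposition}

The proof is in Appendix~\ref{sec:appendix}.  Cycling of this kind was discovered
by \citet{powell} for coordinate search on specially constructed functions.

\section{Discussion}
\label{sec:discussion}

The formula that makes an RICF step a regression also controls the size of the
steps and the size of the estimates.  In both cases one passes from fitted values
to coefficients, which is possible when the covariates are not collinear.  The
absence of bows is never used.

Two further observations put Proposition~\ref{prop:counter} in perspective.
First, the limit of a convergent run always solves the likelihood equations,
since the derivatives in each row vanish infinitely often.  Second, (B) holds
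without restriction if each step is taken at the vertex with the largest gain, as
in the maximum block improvement method of \citet{chen}.  For if some derivative
of $\ell$ is nonzero at an accumulation point, then a fixed small change of the
corresponding entry raises $\ell$ by at least some $\delta>0$ at all nearby
points.  Infinitely many gains would then be at least $\delta$, which is
impossible.

Our counterexample uses special data and a special starting value.  We do not
know whether (B) holds for cyclic RICF in every BAP model when the data and the
starting value are generic.

\appendix

\section{Proof of Proposition~\ref{prop:counter}}
\label{sec:appendix}

We first find a periodic run in which two of the regressions have ties, and then
a run without ties that approaches it.  For the second step we use Lyusternik's
theorem \citep[\S0.2]{ioffe}: \emph{let $E$ be a $C^1$ map from a neighborhood of
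$0$ in a Banach space to a Banach space, with $E(0)=0$ and $E'(0)$ surjective.  If
$E'(0)\xi=0$, then $E$ has zeros of the form $t\xi+o(t)$ as $t\downarrow0$.}

\paragraph{The diagram and the data.}
Let $G$ have the edges
\begin{gather*}
  1\to2\to3,\quad 3\to4,\quad 3\to5,\quad 6\to1,\quad 7\to2,\quad 8\to1,\quad 8\to2,\\
  1\bi3,\quad 1\bi4,\quad 1\bi5,\quad 2\bi4,\quad 2\bi5,\quad 4\bi5 .
\end{gather*}
This is a BAP, and $\Omega$ is always block-diagonal with blocks
$D=\{1,\dots,5\}$, $\{6\}$, $\{7\}$, $\{8\}$.  The vertices are visited in the
order $4,2,5,3,6,7,8,1$.  Let $N\ge8$, let $u_1,\dots,u_8$ be orthonormal row
vectors for $\ip xy=xy^t/N$, and take the linearly independent rows
\begin{align*}
  Y_1&=u_1+u_3, & Y_2&=u_1+u_2+u_3, & Y_3&=u_1+u_2, & Y_4&=u_4,\\
  Y_5&=u_5, & Y_6&=u_6+u_4-u_5, & Y_7&=u_7+u_4+u_5, & Y_8&=u_8 .
\end{align*}

\paragraph{A plane of parameters.}
Define $\theta(a,b)$ by $\beta_{21}=\beta_{32}=1$, $\beta_{43}=a$,
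$\beta_{53}=b$, all other $\beta_{ij}=0$, and
$\omega_{jk}=\ip{\veps_j}{\veps_k}$ for $j,k$ in the same block.  We refer to
this two-parameter family as the plane.  The residuals in $D$ are
\[
\veps_1=u_1+u_3,\quad \veps_2=u_2,\quad \veps_3=-u_3,\quad
\veps_4=u_4-aY_3,\quad \veps_5=u_5-bY_3 .
\]
Thus $\omega_{12}=\omega_{23}=\omega_{34}=\omega_{35}=0$, and
$\theta(a,b)\in\Theta$.  The corresponding rows of $\eta=\Omega^{-1}\veps$ form
the dual basis
\[
\eta_1=u_1+au_4+bu_5,\quad \eta_2=u_2+au_4+bu_5,\quad
\eta_3=\eta_1-u_3,\quad \eta_4=u_4,\quad \eta_5=u_5 .
\]
For a free entry $\omega_{jk}$, the derivative $\partial\ell/\partial\omega_{jk}$
is a multiple of $\ip{\eta_j}{\eta_k}-(\Omega^{-1})_{jk}=0$.  From
$\partial\ell/\partial\beta_{ij}=N\ip{\eta_i}{Y_j}$ we obtain that, at
$\theta(a,b)$,
\begin{equation}
  \label{eq:grad}
  \frac{\partial\ell}{\partial\beta_{16}}=N(a-b),\qquad
  \frac{\partial\ell}{\partial\beta_{27}}=N(a+b),\qquad
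  \text{all other derivatives vanish.}
\end{equation}
Let $\bar\theta_0,\bar\theta_1,\dots$ run periodically through $\theta(1,1)$,
$\theta(-1,1)$, $\theta(-1,-1)$, $\theta(1,-1)$.  By \eqref{eq:grad},
$\nabla\ell\ne0$ at all four points.

\paragraph{The collinear vertices.}
For any $\theta$, put $(d_{jk})=(I-B)^{-1}\Omega$.  If $j\in\pa(i)$, then
$((I-B)^{-1})_{ji}=0$, so in terms of the pseudo-variables at $i$,
\begin{equation}
  \label{eq:expand}
  Y_j=\sum_{k\ne i}d_{jk}Z_k .
\end{equation}
The $Z_k$ are linearly independent.  Hence $i$ is regular if and only if the
submatrix of $(d_{jk})$ with $j\in\pa(i)$ and $k\notin\spo(i)\cup\{i\}$ has full
row rank.  On the plane, $d_{jk}=\ip{Y_j}{\veps_k}$ within blocks and $d_{jk}=0$
across blocks.  For $i=1,2,3$, the $\pa(i)\times\pa(i)$ submatrix is then diagonal
with positive diagonal.  These vertices are thus regular on and near the plane,
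and so trivially are $6,7,8$.  For $i=4,5$, the relevant submatrix has the entries
$d_{33}$ and
\begin{equation}
  \label{eq:d}
  d_{36}=\beta_{32}\beta_{21}\beta_{16}\omega_{66},\quad
  d_{37}=\beta_{32}\beta_{27}\omega_{77},\quad
  d_{38}=\beta_{32}(\beta_{21}\beta_{18}+\beta_{28})\omega_{88}.
\end{equation}
All four vanish on the plane, so 4 and 5 are collinear there.

\paragraph{A periodic run.}
Let $i=4$ for even $n$ and $i=5$ for odd $n$.  Given $(\theta,c)$, the
\emph{restricted step} at $i$ sets $\beta_{i3}=c$ and obtains
$\Omega_{i,\spo(i)}$ and $\tau_i$ by regressing $Y_i-cY_3$ on $Z_{\spo(i)}$.  Let
$r$ be the residual of this regression, and put $g_n(\theta,c)=\ip r{Y_3}$.  If
$g_n(\theta,c)=0$, then all normal equations at $i$ hold, and the restricted step
is an RICF step.  Let $F_n(\theta,c)$ be the result of the restricted step followed
by the RICF step at 2 ($n$ even) or the RICF steps at $3,6,7,8,1$ ($n$ odd).  Any
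solution of
\begin{equation}
  \label{eq:run}
  \theta_{n+1}=F_n(\theta_n,c_n),\qquad g_n(\theta_n,c_n)=0
\end{equation}
then describes a run of RICF.

On the plane, the span of $Z_{\spo(i)}$ contains $Y_3$ and is orthogonal to $u_i$.
Hence $r=u_i$ and $g_n=0$ there.  The restricted step just replaces $a$ (if $i=4$)
or $b$ (if $i=5$) by $c$, because the resulting point of the plane has the same
$\theta_{-i}$ and its derivatives in row $i$ vanish.  By \eqref{eq:grad}, the steps
at $3,6,7,8$ fix $\theta(a,b)$, the step at 1 fixes it if $a=b$, and the step at 2
fixes it if $a=-b$.  Therefore $(\bar\theta_n,\bar c_n)$ solves \eqref{eq:run},
where $\bar c_n$ is the entry $\beta_{i3}$ of $\bar\theta_{n+1}$.  The maps $F_n$
and $g_n$ are smooth near $(\bar\theta_n,\bar c_n)$.

\paragraph{Linearization.}
Write $(z,v)\mapsto A_nz+w_nv$ for the derivative of $F_n$ at
$(\bar\theta_n,\bar c_n)$.  We need three facts.

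First, \eqref{eq:expand} gives $g_n=\sum_{k\in\{3,6,7,8\}}d_{3k}\ip r{Z_k}$.  On
the plane, these $d_{3k}$ vanish, $r=u_i$ is orthogonal to $Z_3$, and
$Z_k=Y_k/\omega_{kk}$ for $k\ge6$.  By \eqref{eq:d}, the derivative of $g_n$ at
$(\bar\theta_n,\bar c_n)$ is
\[
(z,v)\mapsto h_nz:=(-1)^nz_{16}+z_{27},
\]
where $z_{jk}$ denotes the $\beta_{jk}$-coordinate of $z$.

Second, $h_{n+1}w_n\neq0$.  To see this, compute $F_n(\bar\theta_n,c)$.  Its last
step, at $j=2$ or $j=1$, starts from a point $\theta(a,b)$ and adds
$\tau_j(\nabla_{\gamma_j}\ell)(X_jX_j^t)^{-1}$ to $\gamma_j$.  For even $n$,
\eqref{eq:grad} shows that the new $\beta_{27}$ is a smooth positive multiple of
$a+b=c-\bar c_n$, while $\beta_{16}$ remains zero.  For odd $n$, the new
$\beta_{16}$ is a smooth positive multiple of $a-b=\bar c_n-c$, while $\beta_{27}$
remains zero.  In both cases $h_{n+1}F_n(\bar\theta_n,c)$ has a simple zero at
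$c=\bar c_n$.

Third, the linearized equations have a decaying solution.  Put
$y=(y_1,y_2)=(\beta_{18},\beta_{28})$ and $(\kappa_{jk})=\Omega^{-1}$.  Since $Y_8$
is orthogonal to the other rows of $Y$, the function $\ell$ depends on $y$ only
through the term $-\frac N2\sum_{j,k\le2}\kappa_{jk}y_jy_k$.  Hence $F_n$ changes
just one coordinate of $y$, namely
\begin{equation}
  \label{eq:y}
  y_2\leftarrow-\frac{\kappa_{12}}{\kappa_{22}}\,y_1\quad(n\text{ even}),\qquad
  y_1\leftarrow-\frac{\kappa_{12}}{\kappa_{11}}\,y_2\quad(n\text{ odd}),
\end{equation}
with $\kappa$ evaluated at the output of $F_n$.  At each $\bar\theta_n$ we have
$\kappa_{11}=\kappa_{22}=3$ and $\kappa_{12}=2$.  Moreover, $\ell$ is invariant
under the reflection $y\mapsto-y$.  As a composition of unique partial
maximizations, $F_n$ commutes with this reflection, and so does $A_n$.  Thus $A_n$
preserves the space of vectors supported on $y$, and it acts there by \eqref{eq:y}
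with both ratios equal to $2/3$.  Let $\zeta_0$ be the unit vector in the
coordinate $y_1$, and put $\zeta_{n+1}=A_n\zeta_n$.  Then $\zeta_n=O((2/3)^n)$ and
$h_n\zeta_n=0$.

\paragraph{Perturbing the periodic run.}
Put $M_n=A_n-w_nh_{n+1}A_n/(h_{n+1}w_n)$ and $M=M_3M_2M_1M_0$.  Choose
$\rho\in(2/3,1)$ such that no eigenvalue of $M$ has modulus $\rho^4$.  Consider the
Banach space of sequences $(z_n,v_n)_{n\ge0}$ with finite norm
$\sup_n\rho^{-n}\|(z_n,v_n)\|$.  Writing $\theta_n=\bar\theta_n+z_n$ and
$c_n=\bar c_n+v_n$, define a map from a neighborhood of 0 into the same space by
\[
E(z,v)_n=\big(\theta_{n+1}-F_n(\theta_n,c_n),\;g_{n+1}(\theta_{n+1},c_{n+1})\big).
\]
Its components are built from finitely many smooth maps that vanish at the origin.
Since $\rho<1$, Taylor's theorem shows that $E$ is $C^1$, with $E(0)=0$ and
\[
\big(E'(0)(z,v)\big)_n=(z_{n+1}-A_nz_n-w_nv_n,\;h_{n+1}z_{n+1}).
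\]
The kernel of $E'(0)$ contains $(\zeta_n,0)_n$.

To see that $E'(0)$ is surjective, prescribe its value $(f_n,e_n)=O(\rho^n)$ and
substitute
\[
v_n=\frac{e_n-h_{n+1}(A_nz_n+f_n)}{h_{n+1}w_n}.
\]
What remains is a recursion $z_{n+1}=M_nz_n+\tilde f_n$ with given
$\tilde f_n=O(\rho^n)$.  By periodicity, it reduces to $z_{4m+4}=Mz_{4m}+\phi_m$
with given $\phi_m=O(\rho^{4m})$.  On the sum of the generalized eigenspaces of $M$
for eigenvalues of modulus below $\rho^4$, take
$z_{4m}=\sum_{0\le k<m}M^{m-1-k}\phi_k$.  On the sum of the others, take
$z_{4m}=-\sum_{k\ge m}M^{m-1-k}\phi_k$.  Both expressions are $O(\rho^{4m})$, as
required.

Lyusternik's theorem now provides zeros $(z,v)=t(\zeta,0)+o(t)$ of $E$.  Fix a
small $t>0$.  Then \eqref{eq:run} holds for $n\ge1$, so we obtain a run of RICF
that starts from $\theta_2$ at vertex 4.  The estimates produced in passing from
$\theta_n$ to $\theta_{n+1}$ lie within $O(t\rho^n)$ of $\bar\theta_{n+1}$.  Hence
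the run is bounded, its accumulation points are
$\bar\theta_0,\dots,\bar\theta_3$, and its regressions at vertices other than 4
and 5 have unique solutions.

Finally, $y_1=t+o(t)\ne0$ at $\theta_0$.  By \eqref{eq:y}, at every $\theta_n$ with
$n\ge1$ both coordinates of $y$ are nonzero, and $y_1/y_2$ is close to $-3/2$ or
$-2/3$.  Since $\beta_{21}$ and $\beta_{32}$ are close to 1, \eqref{eq:d} gives
$d_{38}\neq0$ at $\theta_n$.  The regressions at 4 and 5 therefore have unique
solutions as well.  \qed

\end{document}
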